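\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Near-optimal steady-state delay on the whole capacity region\\ of dynamical flow networks under junction feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Como, Lovisari, and Savla proved that monotone distributed routing maximizes the throughput of single-commodity dynamical flow networks. They left open how to optimize the steady-state delay without losing this property. This paper treats that problem for networks with infinite buffers and concave demand functions that reach capacity at a finite density. Within their class of policies, the best worst-case ratio to the optimal delay is shown to be linear in the number of links. Monotonicity alone forces this loss, and so does the restriction to downstream information. The loss disappears when each junction observes all its incident links and its own external inflow, and monotonicity is given up. For every such network and every $\eps>0$, we construct a memoryless Lipschitz policy of this kind that exchanges no messages. For every constant inflow strictly satisfying the cut constraints, it has a stable equilibrium whose delay is at most $1+\eps$ times the centralized optimum. This equilibrium attracts every strictly positive initial state, as well as the empty network. Other separable convex objectives with positive marginal costs can be optimized in the same way. The proof rests on a link-wise dissipation inequality.
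\end{abstract}

\section{Introduction}

A routing policy for an infrastructure network should sustain every load that the network can carry, and it should carry that load with little delay. Como, Lovisari, and Savla \cite{CLS} showed that very little information is needed for the first task. In their model, the flow out of a link is a fixed function of the densities on that link and on the links immediately downstream. Under strong monotonicity conditions, the network converges to an equilibrium whenever the inflows strictly satisfy the cut constraints. The conclusion of \cite{CLS} proposes optimizing secondary objectives, steady-state delay in particular, while retaining throughput optimality.

The difficulty is that density plays two roles. A link needs a certain density in order to carry a given flow, and by Little's law the sum of the densities measures the delay. Density is also the only means by which one part of the network can inform another. A policy with nearly optimal delay has almost no density left for signaling, and yet the optimal routes depend on inflows at distant nodes.

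We study this problem for single-commodity networks of arbitrary topology, with infinite buffers and concave demand functions that attain their capacities. Our main result, Theorem~\ref{thm:main}, is that local density feedback suffices. Each junction applies a fixed Lipschitz function to the densities of its incident links and to its own external inflow. For every constant inflow strictly satisfying the cut constraints, the network converges from every positive initial state, and from the empty state, to an equilibrium whose delay is within a factor $1+\eps$ of the optimum. A single policy achieves this for all such inflows, however close they are to zero or to a cut capacity.

This policy departs from \cite{CLS} in two respects: the outflow of a link depends on the other traffic entering the same junction, and the dynamics is not monotone. Theorem~\ref{thm:lower} shows that both departures are needed. There are networks with $m$ links on which a factor $m/12$ is lost by every policy with the information pattern of \cite{CLS} and nondecreasing exit flows. The same factor is lost by every monotone policy, even one that observes all densities. Proposition~\ref{prop:upper} gives a policy in the class of \cite{CLS} that loses at most a factor $(1+\eps)m$, so the linear order is exact.

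The construction reverses the usual direction of signaling. Under back-pressure, a junction repels traffic by letting it accumulate upstream. Here a junction \emph{attracts} traffic by slowing its incoming links very slightly, and repels traffic by releasing them. The $l_1$-contraction principle of \cite{CLS} does not apply to such dynamics. We replace it by a dissipation inequality for a single link (Lemma~\ref{lem:link}), which yields a Lyapunov function for each feasible inflow vector. The functions attached to inflows slightly larger than the true one show that the network cannot remain stuck on a wrong set of routes.

Earlier distributed methods for delay minimization use additional states or communication. Gallager's algorithm \cite{Gallager} passes marginal delays from node to node, and recent price-based schemes likewise broadcast marginal costs \cite{SK}. Low-delay variants of the back-pressure policy \cite{TE} maintain shadow queues \cite{Shadow}. The decentralized tolls of \cite{CM} steer a dynamical flow network towards the social optimum through route preferences that respond to the costs of entire paths. The convex formulations in \cite{CLS16,SCN} are centralized and take the inflows as data. There are also memoryless local policies whose limit flows solve a convex program, with buffer contents acting as multipliers \cite{BBGP,Como17}. Their objective does not charge for the mass that represents those multipliers, whereas the delay does. We know of no earlier memoryless local policy with the guarantee of Theorem~\ref{thm:main}.

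Several ingredients are borrowed. Growth of a link in proportion to its current use, and the resulting need for positive initial data, are familiar from Physarum dynamics \cite{BMV}, where the node potentials are obtained from a network-wide linear system. Our storage functions are of Volterra type \cite{Goh}, and they are interconnected as in dissipativity theory \cite{Willems}. The level-set argument for Proposition~\ref{prop:upper} is of a kind commonly used in load balancing, e.g., in \cite{AKK}.

Sec.~\ref{sec:example} illustrates the problem on an example. Sec.~\ref{sec:model} describes the model and constructs the policy. The results are stated in Sec.~\ref{sec:results} and proven in Sec.~\ref{sec:proofs}, and Sec.~\ref{sec:conclusion} lists some open questions.

Our notation follows \cite{CLS}. A network $\G=(\V,\E,C)$ is a directed multigraph without self-loops, with $m=|\E|$ links and capacities $C_e\in(0,\infty)$. Link $e$ has tail $\sigma_e$ and head $\tau_e$. The sets of links leaving and entering node $v$ are $\E_v^+$ and $\E_v^-$. Vector inequalities hold entry by entry, and derivatives at the endpoints of an interval are one-sided.

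\section{A motivating example}\label{sec:example}

For $n\ge2$, let $\G_n$ consist of a node $o$, a destination, and $n$ parallel branches. Branch $i$ has an \emph{access link} $(o,i')$, a \emph{slow link} $(i',i'')$, and an \emph{exit link} from $i''$ to the destination, with capacities $2$, $2$, and $4$, respectively. The outflow of a link with density $\rho_e$ is at most $\min\{\rho_e/T_e,C_e\}$, where $T_e=1$ on slow links and $T_e=1/(5n)$ on the others. A unit flow enters at $o$, and cross traffic may enter at the nodes $i'$ and $i''$.

Suppose that cross traffic at the nodes $i''$ nearly fills all exit links but one. Sending the unit flow through the free branch requires a total density of at most $2$. A policy that balances densities, however, stops feeding a blocked branch only when that branch looks as full as the free one. All $n$ slow links then hold a density of about $1$, although only one of them carries appreciable flow. Theorem~\ref{thm:lower} shows that no monotone policy avoids a loss of this order.

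The following informal computation suggests an alternative. Ignore capacities and put $x_e=\rho_e/T_e$. Give each link a small weight $w_e>0$, and let each node choose a number $\theta_v\ge0$ that balances its inflow and outflow in the dynamics
\[
\dot\rho_e=\frac{x_e}{1+\theta_{\sigma_e}/w_e}-\frac{x_e}{1+\theta_{\tau_e}}\,.
\]
Fix $\theta_v$ at a small value $\eta$ at the destination. A nonempty link gains traffic exactly when $\theta_{\sigma_e}<w_e\theta_{\tau_e}$. Thus $-\log\theta_v$ acts as a distance label for the lengths $-\log w_e$, although no label is transmitted. At equilibrium, no link is slowed by more than a factor $1+\eta$. To obtain a policy from this idea, we must let the weights depend on the flow, respect the capacities, and decide what a node does when no $\theta_v\ge0$ balances it.

\section{Dynamical flow networks with junction feedback}\label{sec:model}

Let $\D=\{v:\E_v^+=\emptyset\}$ be the set of destinations, and let $\lambda\in\RR_+^{\V\setminus\D}$ be a constant vector of external inflows. A cut is a nonempty set $\U\subseteq\V\setminus\D$. We write $\lambda_\U$ for its total inflow, $\partial^+_\U$ for the set of links leaving it, and $C_\U$ for their total capacity. The \emph{capacity region} is
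\[
\Lambda:=\{\lambda\ge0:\ \lambda_\U<C_\U\text{ for every cut }\U\}\,.
\]
Let $\F(\lambda)$ be the set of vectors $0\le f\le C$ such that $\sum_{j\in\E_v^+}f_j=\lambda_v+\sum_{e\in\E_v^-}f_e$ for all $v\notin\D$.

As in the cell transmission model \cite{Daganzo}, the outflow of link $e$ is limited by a \emph{demand function} $d_e$ of its density $\rho_e\in\RR_+$. Buffers are infinite. The following assumption is in force throughout.

\begin{assumption}\label{ass}
Every node has a directed path to $\D$. Every $d_e$ is concave, nondecreasing, and Lipschitz, vanishes at $0$, and attains its maximum $C_e$ at a finite density.
\end{assumption}

The demand functions of the triangular and Greenshields diagrams are of this type. By the max-flow min-cut theorem, $\lambda\in\Lambda$ if and only if $\F(\lambda)$ contains some $f<C$.

A \emph{routing policy} specifies the flows between consecutive links, the flows into the destinations, and the split of each $\lambda_v$ over $\E_v^+$. These are nonnegative functions of $(\rho,\lambda)$, locally Lipschitz in $\rho$, and the total outflow of each link satisfies $f_e^{\rm out}\le d_e(\rho_e)$. The densities evolve according to
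\begin{equation}\label{eq:ode}
\dot\rho_e=f_e^{\rm in}(\rho,\lambda)-f_e^{\rm out}(\rho,\lambda)\,,\qquad e\in\E\,.
\end{equation}
Solutions are unique, nonnegative, and defined for all $t\ge0$.

Let $h_e(f):=\min\{r:d_e(r)=f\}$ be the least density at which link $e$ can carry the flow $f\in[0,C_e]$. This function is continuous and convex, and $T_e:=h_e'(0)>0$ is the free-flow travel time. Every equilibrium of every policy has total density at least
\[
M(\lambda):=\min_{f\in\F(\lambda)}\sum\nolimits_e h_e(f_e)\,.
\]
By Little's law, $\|\rho\|_1/M(\lambda)$ is the ratio of the average delay at an equilibrium $\rho$ to the system optimum.

\begin{definition}
A policy is \emph{$\alpha$-efficient}, where $\alpha<\infty$, if for every $\lambda\in\Lambda$ and every $\rho(0)>0$ the solution of \eqref{eq:ode} converges to an equilibrium $\rho^*$ with $\|\rho^*\|_1\le\alpha M(\lambda)$.
\end{definition}

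Efficiency thus includes throughput optimality from positive initial states. We compare three classes of policies.

\begin{definition}
A routing policy is
\begin{enumerate}
\item[(a)] a \emph{junction policy} if all flows through a node $v$ depend only on $\lambda_v$ and on the densities on $\E_v^-\cup\E_v^+$;
\item[(b)] a \emph{downstream policy} if the flows out of a link $e$ depend only on the densities on $\{e\}\cup\E_{\tau_e}^+$, the split of $\lambda_v$ depends only on $\lambda_v$ and the densities on $\E_v^+$, and the outflow of each link entering $\D$ is nondecreasing in its density;
\item[(c)] \emph{cooperative} if the right-hand side of \eqref{eq:ode} is nondecreasing in $\lambda$ and in $\rho_j$ for all $j\ne e$.
\end{enumerate}
\end{definition}

The monotone distributed policies of \cite{CLS} that respect the demand functions are downstream policies. A cooperative policy may use the entire state.

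We now construct our junction policy. It has the following parameters.
\begin{itemize}
\item A number $\eta\in(0,10^{-3}]$.
\item For each link, a convex $C^1$ function $\hat h_e:\RR_+\to\RR_+$ with $\hat h_e(0)=0$ and $\hat h_e\ge h_e$ on $[0,C_e]$.
\item For each link, a \emph{weight} $w_e\in C^1([0,C_e])$ such that
\begin{equation}\label{eq:w}
w_e(f)=(1-f/C_e)^2\,\omega_e(f)\,,\qquad |w_e'|\le\frac{\eta}{2C_e}\,,
\end{equation}
with $\omega_e$ positive and nonincreasing. In particular, $w_e\le\eta/2$.
\item For each $v\notin\D$, a \emph{default link} $j(v)\in\E_v^+$, chosen so that default links lead from every node to $\D$.
\end{itemize}

Densities are converted to flow units by
\[
x_e:=\min\{\hat h_e^{-1}(\rho_e),(1+\eta)C_e\}\,,\qquad z_e:=\min\{x_e,C_e\}\le d_e(\rho_e)\,.
\]
For $x_e>0$, the function
\[
\Theta_e(a):=w_e(a)\min\{x_e/a-1,\,2\}\,,\qquad a\in[0,z_e]\,,
\]
with $x_e/0=\infty$, decreases continuously and strictly from $2w_e(0)$ to $0$. For $\theta\in[0,\eta]$, let $A_e(\theta):=\Theta_e^{-1}(\theta)$ if $x_e>0$ and $\theta\le2w_e(0)$, and let $A_e(\theta):=0$ otherwise. Also let
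\[
B_e(\theta):=\min\{x_e/(1+\theta),\,C_e\}\,.
\]
Both functions are continuous and nonincreasing in $\theta$, with $A_e(0)=B_e(0)=z_e$ and $A_e(\eta)=0$. Each destination uses $\theta_v:=\eta$, and each other node uses
\begin{equation}\label{eq:theta}
\theta_v:=\min\Big\{\theta\in[0,\eta]:\ \sum_{j\in\E_v^+}A_j(\theta)\le\lambda_v+\sum_{e\in\E_v^-}B_e(\theta)\Big\}\,.
\end{equation}
Put $a_e:=A_e(\theta_{\sigma_e})$ and $b_e:=B_e(\theta_{\tau_e})$. The \emph{surplus} of $v\notin\D$ is
\begin{equation}\label{eq:s}
s_v:=\lambda_v+\sum_{e\in\E_v^-}b_e-\sum_{j\in\E_v^+}a_j=\Big(\lambda_v+\sum_{e\in\E_v^-}z_e-\sum_{j\in\E_v^+}z_j\Big)^+.
\end{equation}
It can be positive only when $\theta_v=0$. Each non-default link $j\in\E_v^+$ receives the share
\[
p_j:=\frac{s_v}{|\E_v^+|}\Big(1-\frac{z_{j(v)}}{C_{j(v)}}\Big)\,,
\]
and the default link receives the remainder $p_{j(v)}\ge s_v/m$. All streams entering $v$ are split over $\E_v^+$ in proportion to $a_j+p_j$. The resulting dynamics is
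\begin{equation}\label{eq:policy}
\dot\rho_e=a_e+p_e-b_e\,,\qquad e\in\E\,.
\end{equation}
The demand constraints hold because $b_e\le z_e$.

\section{Main results}\label{sec:results}

Call $\psi_e:[0,C_e]\to\RR_+$ a \emph{cost function} if it is continuous and convex, with $\psi_e(0)=0$ and $\psi_e'(0)>0$. Delay corresponds to $\psi_e=h_e$. Call a state \emph{regular} if, at every node, the outgoing links are either all empty or all nonempty. Positive states and the zero state are regular.

\begin{theorem}\label{thm:main}
Let $\G$ satisfy Assumption~\ref{ass}, let $\psi_e$, $e\in\E$, be cost functions, and let $\eps>0$. The parameters of the junction policy \eqref{eq:policy} can be chosen so that, for every $\lambda\in\Lambda$, there is a Lyapunov stable equilibrium $\rho^*$, with link flows $f^*$, such that:
\begin{enumerate}
\item[(i)] every solution with a regular initial state converges to $\rho^*$;
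\item[(ii)] $\sum_e\psi_e(f_e^*)\le(1+\eps)\min_{f\in\F(\lambda)}\sum_e\psi_e(f_e)$;
\item[(iii)] $\rho_e^*\le(1+\eps)h_e(f_e^*)$ for every link $e$.
\end{enumerate}
In particular, $\G$ admits an $\alpha$-efficient junction policy for every $\alpha>1$.
\end{theorem}

\begin{remark}
Apart from data on its incident links, a node needs only its default link and two network-wide constants, $\eta$ and the constant $K$ of Sec.~\ref{sec:proofmain}. The Lipschitz constant of the policy stays bounded as $\eps\to0$, by Lemma~\ref{lem:lip}. If every external inflow enters through its own on-ramp link, then no inflow needs to be measured, since there is no routing decision at the tail of an on-ramp.
\end{remark}

\begin{remark}\label{rem:limits}
Convergence is not claimed for irregular initial states, since an empty link stays empty for as long as its tail has no surplus. Nor is any rate of convergence claimed. The equilibrium values of $\theta_v$ decrease geometrically with the distance from the destinations, so adaptation may be slow and may require very precise measurements.
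\end{remark}

\subsection{Delay under downstream information or monotonicity}

The next result shows that Theorem~\ref{thm:main} fails under either of the two structural restrictions of \cite{CLS}.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, and consider an $\alpha$-efficient policy on the network $\G_n$ of Sec.~\ref{sec:example}, which has $m=3n$ links. If the policy is a downstream policy, or if it is cooperative, then $\alpha\ge m/12$.
\end{theorem}

Up to the constant, this bound is attained under both restrictions at once.

\begin{proposition}\label{prop:upper}
Let $\G$ satisfy Assumption~\ref{ass}, and let $\eps>0$. There is a $(1+\eps)m$-efficient cooperative downstream policy, which is a monotone distributed policy in the sense of \cite{CLS}.
\end{proposition}

\section{Proofs}\label{sec:proofs}

We first check that the policy is Lipschitz and identify its target equilibria. We then prove the dissipation inequality and use it to show that the surpluses die out. The three results are proven afterwards. The letters $c,c'$ denote positive constants that may change from line to line and may depend on everything except time.

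\subsection{Regularity of the policy and reference equilibria}

\begin{lemma}\label{lem:lip}
For every $\lambda$, the flows of the policy \eqref{eq:policy} are Lipschitz in $\rho$, with a constant that depends only on $\G$, $\lambda$, and the times $T_e$.
\end{lemma}
\begin{proof}
Since $\hat h_e'\ge T_e$, it suffices to prove Lipschitz continuity in $x$. At fixed $\theta$, both $B_e$ and $A_e$ are $1$-Lipschitz in $x_e$. For $A_e$ and $0<\theta<2w_e(0)$, this holds because $A_e$ is the minimum of $w_e^{-1}(\theta/2)$ and the solution $a$ of $a(1+\theta/w_e(a))=x_e$. The other cases are immediate.

The function $(1+\theta)B_e(\theta)$ is nondecreasing. By \eqref{eq:w}, we have $a|\Theta_e'(a)|\le2C_e|w_e'(a)|+3w_e(a)\le1/2$ almost everywhere. Hence $a(1+\Theta_e(a))^2$ is nondecreasing in $a$, so $(1+\theta)^2A_e(\theta)$ is nonincreasing in $\theta$.

Fix $v\notin\D$ and two states whose vectors $x$, restricted to the links incident to $v$, are at $l_1$-distance $\delta$. Write $A\le B$ and $\bar A\le\bar B$ for the inequality in \eqref{eq:theta} at the two states, and let $\theta\le\bar\theta$ be the corresponding values of $\theta_v$. If $\theta<\bar\theta$, then $\bar A(\bar\theta)=\bar B(\bar\theta)=:Y$. With $q=(1+\bar\theta)/(1+\theta)$, we get
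\[
\bar B(\theta)-Y\le(q-1)Y\le\tfrac12(q^2-1)Y\le\tfrac12\big(\bar A(\theta)-Y\big)\,.
\]
Moreover, $\bar A(\theta)-\bar B(\theta)\le A(\theta)-B(\theta)+\delta\le\delta$. It follows that $\bar A(\theta)-Y\le2\delta$ and $\bar B(\theta)-Y\le\delta$. All summands are monotone in $\theta$, so the flows $a_j$ and $b_e$ at $v$ differ between the two states by at most $4\delta$ in total. This is also true if $\theta=\bar\theta$.

The shares $p_j$ are products of bounded Lipschitz functions. Each flow through $v$ has the form $y_1y_2/y_3$ with $0\le y_1,y_2\le y_3$, and this expression is Lipschitz on that cone, with $0/0=0$.
\end{proof}

Define the strictly convex function
\[
J(f):=\sum\nolimits_e\int_0^{f_e}\log\frac1{w_e(y)}\,dy\,,
\]
which is continuous on $\{0\le f\le C\}$.

\begin{lemma}\label{lem:ref}
For $\mu\in\Lambda$, let $f^\mu$ be the minimizer of $J$ on $\F(\mu)$. Then $f^\mu<C$, and the support of $f^\mu$ has no directed cycle. There are numbers $\theta_v^\mu\in(0,\eta]$, equal to $\eta$ on $\D$, such that
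\begin{equation}\label{eq:kkt}
\theta^\mu_{\sigma_e}\ge w_e(f_e^\mu)\,\theta^\mu_{\tau_e}\quad\text{for all }e\,,\text{ with equality if }f_e^\mu>0\,.
\end{equation}
\end{lemma}
\begin{proof}
If some link were at capacity, the derivative of $J$ in the direction of a flow $f<C$ in $\F(\mu)$ would be $-\infty$. Thus the lengths $-\log w_e(f_e^\mu)$ are finite, and they are positive. By first-order optimality, $f^\mu$ uses no cycle, and it uses only shortest paths to $\D$. Take $\theta_v^\mu=\eta\exp(-\operatorname{dist}(v,\D))$.
\end{proof}

Put $x_e^\mu:=(1+\theta^\mu_{\tau_e})f_e^\mu<(1+\eta)C_e$ and $\rho_e^\mu:=\hat h_e(x_e^\mu)$. Our Lyapunov functions are $S^\mu(\rho):=\sum_eS_e^\mu(\rho_e)$, where
\[
S_e^\mu(\rho_e):=\int_{\rho_e^\mu}^{\rho_e}g_e^\mu(x_e(r))\,dr\,,\qquad
g_e^\mu(x):=\frac{1+\theta^\mu_{\tau_e}}{\theta^\mu_{\tau_e}}\Big(1-\frac{x_e^\mu}{x}\Big)\,.
\]
The ratio $x_e^\mu/x$ is taken to be $0$ when $f_e^\mu=0$. Each $g_e^\mu$ is bounded above. Each $S_e^\mu$ vanishes at $\rho_e^\mu$, increases strictly away from it, and satisfies
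\begin{equation}\label{eq:Sgrowth}
0\le S_e^\mu(r)\le c\,(1+r+|\log r|)\,.
\end{equation}

\subsection{A dissipation inequality}

Fix $\mu\in\Lambda$ and a state in which $x_e>0$ whenever $f_e^\mu>0$. Let $u_v:=\theta_v/\theta_v^\mu$. For an endpoint $v$ of a link $e$, define
\[
Q_{e,v}(y):=(y-f_e^\mu)(u_v-1)+2f_e^\mu\theta_v^\mu(u_v-1)^2\,.
\]
The \emph{dissipation} on $e$ is
\[
D_e^\mu:=Q_{e,\tau_e}(b_e)-Q_{e,\sigma_e}(a_e)-g_e^\mu(x_e)(a_e-b_e)\,.
\]

\begin{lemma}\label{lem:link}
Every link has $D_e^\mu\ge0$. Moreover:
\begin{enumerate}
\item[(i)] if $f_e^\mu=0$, then $D_e^\mu\ge z_e(z_e-a_e)/(5C_e)$;
\item[(ii)] if $f_e^\mu>0$ and $D_e^\mu\to0$ along a sequence of states, then $x_e\to x_e^\mu$ and $b_e\to f_e^\mu$ along that sequence.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the indices $e$ and $\mu$ and write $\vt:=\theta_\tau^\mu\le\eta$. If $x=0$, then $f=a=b=0$ and there is nothing to prove. Let $x>0$, and put
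\[
y:=C-a\,,\qquad \tilde x:=(1+\theta_\tau)b\,.
\]
Then $a\le\tilde x\le x$, and $\tilde x=x$ unless $b=C$. If $a>0$, then $\theta_\sigma=\Theta(a)$.

\emph{The case $f=0$.} Here $\vt D=\tilde x-a-\vt au_\sigma$. By \eqref{eq:kkt} and \eqref{eq:w},
\[
\vt D\ge\tilde x-a-(y/C)^2\min\{x-a,\,2a\}\,.
\]
If $b=C$, the right-hand side is at least $y-2ay^2/C^2\ge y/2$. If $b<C$ and $a\ge x/5$, it is at least $(x-a)a/C\ge(x-a)x/(5C)$. If $b<C$ and $a<x/5$, it is at least $x-3a\ge(x-a)/2$. Each of these bounds implies (i).

\emph{The case $f>0$.} Put $\Delta:=a-f$ and
\[
\tilde u:=\frac{\min\{\tilde x/a-1,2\}}{\vt}\,,\qquad
\xi:=\frac{\min\{x/a-1,2\}}{\vt}-\tilde u\ge0\,.
\]
By \eqref{eq:kkt}, $\theta_\sigma^\mu=w(f)\vt$. Hence $u_\sigma=r(\tilde u+\xi)$, where $r:=w(a)/w(f)$ if $a>0$, and $r:=\theta_\sigma/(2w(f))\ge w(0)/w(f)$ if $a=0$. Since $w$ is decreasing,
\[
H:=\Delta(1-r)\tilde u=|\Delta|\,|1-r|\,\tilde u\ge0\,.
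\]
We will prove that
\begin{equation}\label{eq:key}
D\ge\tfrac14H+\tfrac1{10}f\vt(\tilde u-1)^2+f\vt(u_\tau-1)^2\,.
\end{equation}

\emph{Step 1: an identity.} Consider the affine function $P(q):=(\tilde x-(1+\vt)f)/\vt-g(\tilde x)q$. Substitution shows that
\begin{equation}\label{eq:P}
P(q)=(q-f)(u-1)+\frac{f\vt(u-1)^2}{1+\vt u}\qquad\text{for }q=\frac{\tilde x}{1+\vt u}\,,\ u\ge0\,.
\end{equation}
Taking $u=u_\tau$ gives $P(b)\le Q_\tau(b)-f\vt(u_\tau-1)^2$. We also have
\[
P(a)\ge\Delta(\tilde u-1)+\tfrac15f\vt(\tilde u-1)^2\,.
\]
If $\tilde x\le3a$, this follows from \eqref{eq:P} with $u=\tilde u$. If $\tilde x>3a$, then $\tilde u=2/\vt$, and it follows from
\[
P(a)\ge\frac{3a-(1+\vt)(a+f)}{\vt}=\Delta(\tilde u-1)+\frac{(1-2\vt)f}{\vt}\,.
\]
Now $g(\tilde x)(b-a)=P(a)-P(b)$. Also, $(g(x)-g(\tilde x))(b-a)=(g(x)-g(\tilde x))y\ge0$. Therefore
\begin{equation}\label{eq:step1}
D\ge H-\Delta r\xi+\tfrac15f\vt(\tilde u-1)^2+f\vt(u_\tau-1)^2+(g(x)-g(\tilde x))y-2fw(f)\vt(u_\sigma-1)^2\,.
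\end{equation}

\emph{Step 2: the last term of \eqref{eq:step1}.} Since $u_\sigma-1=(\tilde u-1)+(r-1)\tilde u+r\xi$,
\[
2fw(f)\vt(u_\sigma-1)^2\le6fw(f)\vt\big[(\tilde u-1)^2+(r-1)^2\tilde u^2+r^2\xi^2\big]\,.
\]
The first summand is at most $f\vt(\tilde u-1)^2/10$. For the second, note that $fw(f)|r-1|\le\eta|\Delta|/2$. This follows from \eqref{eq:w} if $a>0$, and from $\theta_\sigma\le\eta$ and $|\Delta|=f$ if $a=0$. As $\vt\tilde u\le2$, the second summand is at most $6\eta H\le H/4$. Thus \eqref{eq:key} will follow from
\begin{equation}\label{eq:rest}
(g(x)-g(\tilde x))y+\tfrac12H\ge\Delta r\xi+6fw(f)\vt r^2\xi^2\,.
\end{equation}

\emph{Step 3: proof of \eqref{eq:rest}.} We may assume $\xi>0$. Then $b=C$, $a>\tilde x/3\ge C/3$, and $a\vt\xi\le x-\tilde x\le\eta C$. Consequently,
\begin{equation}\label{eq:sat}
\vt\xi\le3\eta\,,\qquad \tilde u\ge\frac{y}{a\vt}\ge\frac{y\xi}{\eta C}\,,\qquad
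g(x)-g(\tilde x)\ge\Gamma\xi\,,\quad\text{where }\Gamma:=\frac{fa}{(1+\eta)^2C^2}\,.
\end{equation}
The last term of \eqref{eq:rest} is therefore at most $18\eta C\,w(a)r\xi$. By \eqref{eq:w}, $w(a)\le\eta y/(2C)$.

Suppose first that $\Delta\le0$. Then $\Gamma\ge1/10$, and
\[
w(a)r=w(a)+r\,(w(a)-w(f))\le\frac{\eta}{2C}\,(y+r|\Delta|)\,.
\]
The right-hand side of \eqref{eq:rest} is at most $-r|\Delta|\xi+\eta(y+r|\Delta|)\xi\le y\xi/10$, as required.

Suppose now that $\Delta>0$, and let $G:=C-f=y+\Delta$. By \eqref{eq:w}, $r\le(y/G)^2$. Hence $1-r\ge\Delta/G$ and $\Delta r\le y\min\{\Delta/G,1/4\}$. The last term of \eqref{eq:rest} is at most $\eta y\xi$. In view of \eqref{eq:sat}, it suffices to show that
\[
\Gamma+\frac{\Delta^2}{2\eta CG}\ge\min\Big\{\frac\Delta G,\frac14\Big\}+\eta\,.
\]
There are three cases.
\begin{itemize}
\item If $\Delta\ge4\eta C$, the second term on the left is at least $2\Delta/G\ge\Delta/G+\eta$.
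\item If $f>3C/5$, then $\Gamma>1/3$.
\item If $\Delta<4\eta C$ and $f\le3C/5$, then $f>C/3-4\eta C$. So $\Gamma>1/10$, while $\Delta/G\le10\eta$.
\end{itemize}
This proves \eqref{eq:rest}, and hence \eqref{eq:key}.

Finally, let $D\to0$. By \eqref{eq:key}, $\tilde u\to1$, $u_\tau\to1$, and $\Delta(1-r)\to0$. As $w$ is strictly decreasing, $a\to f$. Then $\tilde x\to(1+\vt)f$ and $b\to f<C$, so eventually $x=\tilde x$. This proves (ii).
\end{proof}

We now sum over the links and group the terms $Q_{e,v}$ by nodes. Destinations contribute nothing, since $u_v=1$ there. By \eqref{eq:s} and $f^\mu\in\F(\mu)$, a node $v\notin\D$ contributes
\[
(s_v+\mu_v-\lambda_v)(u_v-1)-2\mu_v\theta_v^\mu(u_v-1)^2\,.
\]
Since $s_vu_v=0$, we obtain, for all $\lambda,\mu\in\Lambda$,
\begin{equation}\label{eq:net}
\sum_e g_e^\mu(x_e)(a_e-b_e)\le\sum_{v\notin\D}(\mu_v-\lambda_v)\Big(\frac{\theta_v}{\theta_v^\mu}-1\Big)-\sum_eD_e^\mu\,.
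\end{equation}

\subsection{Decay of the surpluses}

Fix $\lambda\in\Lambda$ and a solution of \eqref{eq:policy} with a regular initial state. Call $v\notin\D$ \emph{active} if some link of $\E_v^+$ is nonempty at some time. Since $\dot\rho_e\ge-\rho_e/T_e$, a nonempty link remains nonempty.

All links leaving an active node $v$ eventually become nonempty. Indeed, suppose that they are all initially empty. Since $a_j\le\rho_j/T_j$, they remain empty up to $t_0:=\inf\{t:s_v(t)>0\}$, which must therefore be finite. Just after $t_0$ there are times at which $s_v>0$ and $z_{j(v)}<C_{j(v)}$, and then all the shares $p_j$ are positive.

An inactive node never has a surplus. By \eqref{eq:s}, it has no external inflow, and its incoming links are always empty. So every node with $\lambda_v>0$ is active, and no link leads from an active node to an inactive one. If $\mu\in\Lambda$ is supported on active nodes, then the acyclic flow $f^\mu$ uses only links leaving active nodes. Hence there is $t_1\ge1$ such that \eqref{eq:net} applies for all $t\ge t_1$. Densities grow at most linearly and decay at most exponentially, so \eqref{eq:Sgrowth} gives
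\begin{equation}\label{eq:lin}
S^\mu(\rho(t))\le c\,t\,,\qquad t\ge t_1\,.
\end{equation}

Fix $\delta>0$ so small that, for each active $v$, the vector $\lambda^v$ obtained by adding $\delta$ to $\lambda_v$ lies in $\Lambda$. Put $W:=\sum_vs_v=\sum_ep_e$. For $t\ge t_1$, inequality \eqref{eq:net} yields
\begin{align}
\frac{d}{dt}S^\lambda&\le cW-\sum\nolimits_eD_e^\lambda\,,\label{eq:L1}\\
\frac{d}{dt}S^{\lambda^v}&\le cW+c\,\theta_v-\delta\,.\label{eq:L2}
\end{align}

\begin{lemma}\label{lem:surplus}
$W(t)$ tends to zero exponentially fast.
\end{lemma}
\begin{proof}
\emph{Step 1: little surplus is moved at late times.} For almost every $t$ we have $\dot z_e=k_e\dot\rho_e$, where $k_e:=1/\hat h_e'(z_e)$ if $z_e<C_e$, and $k_e:=0$ otherwise. The nonzero values of $k_e$ lie in an interval $[k_-,k_+]\subset(0,\infty)$. Put $\pi_e:=k_ep_e$.

When $s_v>0$ we have $\theta_v=0$, so $\dot\rho_e\le p_e$ on $\E_v^-$ and $\dot\rho_j\ge p_j$ on $\E_v^+$. By \eqref{eq:s}, for almost every $t$,
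\begin{equation}\label{eq:sdot}
\dot s_v\le\sum_{e\in\E_v^-}\pi_e-\sum_{j\in\E_v^+}\pi_j\,.
\end{equation}

Let $\tilde s_v:=s_v$ if $z_{j(v)}<C_{j(v)}$, and $\tilde s_v:=0$ otherwise. Then $\sum_{j\in\E_v^+}\pi_j\le k_+\tilde s_v$ and $\pi_{j(v)}\ge k_-\tilde s_v/m$. The function $z_{j(v)}$ is nondecreasing while $s_v>0$. Hence $s_v$ vanishes at the left endpoint of each component of the open set $\{t:\tilde s_v>0\}$, except for a component containing $t=0$. Outside this set, the right-hand side of \eqref{eq:sdot} is nonnegative. Thus $\tilde s_v$ also satisfies \eqref{eq:sdot}, in integrated form.

Let $n_v$ be the number of default links on the path from $v$ to $\D$, and put $\kappa_v:=1-q^{n_v}$ with $q\in(0,1)$. For $v\notin\D$,
\[
\sum_{j\in\E_v^+}\pi_j(\kappa_{\tau_j}-\kappa_v)\le q^{n_v-1}\big(qk_+-(1-q)k_-/m\big)\tilde s_v\,.
\]
For small $q$, the function $N:=\sum_{v\notin\D}\kappa_v\tilde s_v$ therefore satisfies $N(t')\le N(t)-c\int_t^{t'}N$ for $t\le t'$. So $N$ decays exponentially, and so do all the $\pi_e$. By \eqref{eq:sdot},
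\begin{equation}\label{eq:almost}
s_v(t')\le s_v(t)+c\,e^{-c't}\,,\qquad t\le t'\,.
\end{equation}
In particular, each $s_v$ has a limit.

\emph{Step 2: the limits are zero.} Let $\mathcal P$ be the set of nodes whose limit is positive, and suppose that $v\in\mathcal P$. The default links of the nodes in $\mathcal P$ have densities tending to infinity. Eventually $x_e=(1+\eta)C_e$ and $a_e=b_e=C_e$ on these links, so they contribute nothing to the left-hand side of \eqref{eq:net}. On every other link, $p_e\to0$.

Sum $S_e^{\lambda^v}$ over these other links. Since $\theta_v=0$ at large times, \eqref{eq:net} bounds the derivative of this sum by $-\delta+o(1)$. The sum is nonnegative, which is a contradiction. Hence $W\to0$.

\emph{Step 3: the rate.} Suppose that $s_v>0$ on an interval $(t,t')$, with $t$ large. By \eqref{eq:L2}, $S^{\lambda^v}$ decreases there at rate at least $\delta/2$. By \eqref{eq:lin}, $t'-t\le ct$. So there is $c'>0$ such that, for every large $t'$, the function $s_v$ has a zero $t\in[c't',t']$. Applying \eqref{eq:almost} from that zero proves the claim.
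\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

We show that $\rho^*:=\rho^\lambda$ is attractive and stable for every admissible choice of the parameters. We then choose the parameters.

\emph{Convergence.} By Lemma~\ref{lem:surplus} and \eqref{eq:L1}, $S^\lambda(\rho(t))$ has a finite limit, and every $D_e^\lambda$ is integrable on $[t_1,\infty)$.

Let $e$ be a link with $f_e^\lambda=0$, and let $v=\sigma_e$. Since $\dot\rho_e\ge a_e-z_e$, we have $\frac d{dt}z_e^2\ge-2k_+z_e(z_e-a_e)$. The right-hand side is integrable by Lemma~\ref{lem:link}(i), so $z_e$ has a limit.

Suppose that this limit is positive. Then $v$ is active and $z_e-a_e$ is integrable. At large times we also have $\theta_v\le c(z_e-a_e)$. This is clear when $a_e<z_e/2$. Otherwise $\theta_v=\Theta_e(a_e)$, which is at most $w_e(0)(z_e-a_e)/a_e$ if $z_e=x_e$, and at most $2w_e(a_e)\le\eta(z_e-a_e)/C_e$ if $z_e=C_e$. Thus $\theta_v$ is integrable, and \eqref{eq:L2} gives $S^{\lambda^v}\to-\infty$, which is impossible. Therefore $\rho_e\to0=\rho_e^\lambda$.

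Now choose a sequence of times tending to infinity along which $\sum_eD_e^\lambda\to0$. By the preceding argument and Lemma~\ref{lem:link}(ii), $\rho\to\rho^\lambda$ and $b\to f^\lambda$ along this sequence. The limit of $S^\lambda(\rho(t))$ is thus zero, and so $\rho(t)\to\rho^\lambda$. By continuity of the policy, $\rho^\lambda$ is an equilibrium with flows $f^*=f^\lambda$ and without surplus.

\emph{Stability.} Let $v\notin\D$ be a node traversed by $f^\lambda$. At the state $\rho^\lambda$, \eqref{eq:kkt} shows that the two sides of the inequality in \eqref{eq:theta} are equal and positive at $\theta=\theta_v^\lambda>0$. By the monotonicity properties in the proof of Lemma~\ref{lem:lip}, the left-hand side is strictly larger at $\theta=0$. Hence $s_v=0$ in a neighborhood of $\rho^\lambda$. The links leaving the other nodes satisfy $z_e<C_e$ near $\rho^\lambda$.

So $s=\tilde s$ in a neighborhood of $\rho^\lambda$, in which \eqref{eq:L1} holds at every state. Step 1 of Lemma~\ref{lem:surplus} does not use regularity. As long as a solution stays in this neighborhood, that step gives $\int_0^tW\le cW(0)$, and therefore
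\[
S^\lambda(\rho(t))\le S^\lambda(\rho(0))+c'\,W(0)\,,
\]
with $c,c'$ independent of $\rho(0)$. The right-hand side tends to zero as $\rho(0)\to\rho^\lambda$, which proves stability.

\emph{Choice of the parameters.} Fix $\gamma\in(0,1)$ with $(1+\gamma)^2\le1+\eps$. For every cost function $\psi$ on $[0,C_e]$, there is a polynomial $\hat\psi$, convex on that interval, with $\psi\le\hat\psi\le(1+\gamma)\psi$ there. Indeed, the Bernstein polynomials of $\psi$ are convex, vanish at $0$, dominate $\psi$, and converge to it uniformly. Choose $f_0>0$ with $\psi(f_0)/f_0\le(1+\gamma/3)\psi'(0)$. Then choose a degree for which $\hat\psi\le(1+\gamma/3)\psi$ on $[f_0,C_e]$. The bound on $[0,f_0]$ follows because $\hat\psi(f)/f$ is nondecreasing.

Let $\hat\psi_e$ and $\hat h_e$ be such approximations of $\psi_e$ and $h_e$, and extend $\hat h_e$ beyond $C_e$ by its tangent. Choose $\eta\le10^{-3}$ with $\eta\hat h_e'(C_e)\le\gamma\hat h_e'(0)$ for all $e$. Set
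\[
w_e(f):=(1-f/C_e)^2\exp\big(-K\hat\psi_e'(f)\big)\,.
\]
Then $|w_e'|\le(2/C_e+K\max\hat\psi_e'')\exp(-K\hat\psi_e'(0))$. Choose $K$ so large that \eqref{eq:w} holds and $2/K\le\gamma\hat\psi_e'(0)$ for all $e$. None of these choices depends on $\lambda$.

Since $0\le-\int_0^f\log(1-y/C_e)\,dy\le f$ for $f\in[0,C_e]$,
\[
\sum\nolimits_e\psi_e(f_e)\le\frac{J(f)}K\le\sum\nolimits_e\Big(\hat\psi_e(f_e)+\frac{2f_e}K\Big)\le(1+\gamma)^2\sum\nolimits_e\psi_e(f_e)\,.
\]
As $f^*$ minimizes $J$ on $\F(\lambda)$, this gives (ii). Next,
\[
\rho_e^*\le\hat h_e\big((1+\eta)f_e^*\big)\le\hat h_e(f_e^*)+\eta f_e^*\hat h_e'(C_e)\le(1+\gamma)^2h_e(f_e^*)\,,
\]
which is (iii). For $\psi_e=h_e$, claims (i)--(iii) show that the policy is $(1+\eps)^2$-efficient. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

In $\G_n$ we have $h_e(f)=T_ef$. Throughout, $\lambda_o=1$. In any feasible flow, the access and exit links together contribute at most $(4n+1)/(5n)\le1$ to $\sum_eh_e(f_e)$.

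\emph{Downstream policies.} The idea is that an access link cannot tell whether the next link is busy with cross traffic or is being held back.

Fix $\zeta\in(1/n,1/(n-1))$, and let $\lambda_{i'}=2-\zeta$ and $\lambda_{i''}=2$ for all $i$. Splitting $\lambda_o$ evenly shows that $\lambda\in\Lambda$, so there is an equilibrium. Let $f_i$ be its flow on access link $i$. Let $r_i$ and $y_i$ be its densities on slow link $i$ and exit link $i$. Since $f_i\le\zeta$ and $\sum_if_i=1$, every $f_i$ is positive, and some $f_i$ is smaller than $\zeta$. Say $f_1<\zeta$. All densities are positive, and
\begin{equation}\label{eq:mass}
\sum\nolimits_ir_i\ge\sum\nolimits_i(2-\zeta+f_i)\ge2n-1\,.
\end{equation}

Let $\phi_i(y)$ and $\chi_i(y)$ be the outflows of slow link $i$ and exit link $i$ when their densities are $r_i$ and $y$. For $y\ge y_i$ we have $\chi_i(y)\ge\chi_i(y_i)\ge2\ge\phi_i(y)$. For any set of branches $i\ge2$, choose $\bar y_i\ge y_i$ with $\phi_i(\bar y_i)\ge f_i$. Replace $y_i$ by $\bar y_i$, and replace the cross inflows of these branches by
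\[
\bar\lambda_{i'}:=\phi_i(\bar y_i)-f_i\ge0\,,\qquad\bar\lambda_{i''}:=\chi_i(\bar y_i)-\phi_i(\bar y_i)\ge0\,.
\]
The node $o$ and the access links observe no change. Hence the new state is a positive equilibrium for $\bar\lambda$. Moving a little flow from every branch $i\ge2$ to branch $1$ gives a flow strictly below capacity, so $\bar\lambda\in\Lambda$. By efficiency, the total density of the new state is at most $\alpha M(\bar\lambda)$.

If $\phi_i(y)>f_i$ held for some $i\ge2$ and all $y\ge y_i$, we could let $\bar y_i\to\infty$. This is impossible, because $M$ is bounded on $\Lambda$. Since $\phi_i(y_i)>f_i$, continuity gives, for each $i\ge2$, a value $\bar y_i$ with $\phi_i(\bar y_i)=f_i$. With these choices, only branch $1$ has cross traffic on its slow link, so $M(\bar\lambda)\le1+2+1=4$. By \eqref{eq:mass}, $\alpha\ge(2n-1)/4\ge m/12$.

\emph{Cooperative policies.} Fix $\delta\in(0,1/n)$. For a nonempty set $I$ of branches, consider the inflows with $\lambda_{i'}=0$ for all $i$, with $\lambda_{i''}=0$ for $i\in I$, and with $\lambda_{i''}=4-\delta$ for $i\notin I$. They belong to $\Lambda$ and satisfy $M(\lambda)\le2$.

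Start all these systems from the same positive state, and let $r_i^I$ be the limit density on slow link $i$. Each branch outside $I$ carries at most $\delta$ of the flow from $o$. Hence
\[
\sum\nolimits_{i\in I}r_i^I\ge1-n\delta\,.
\]
Shrinking $I$ increases the inflows. The comparison principle for cooperative systems with inputs \cite{AS} gives $r_i^{\{j\}}\ge r_i^{\{i,j\}}$. Therefore $r_i^{\{j\}}+r_j^{\{i\}}\ge1-n\delta$ for $i\ne j$, and $r_j^{\{j\}}\ge1-n\delta$. Summing these inequalities and using efficiency, we obtain
\[
2\alpha n\ge\sum\nolimits_{i,j}r_i^{\{j\}}\ge\tfrac12n(n+1)(1-n\delta)\,.
\]
Letting $\delta\to0$ gives $\alpha\ge(n+1)/4\ge m/12$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $T:=\min_eT_e$, and choose $\beta>0$ with $m/(\beta T)\le\eps/(1+\eps)$. For $v\notin\D$ and $y\ge0$, let $\ell_v(y)$ be the largest $\ell$ such that $\beta\sum_{j\in\E_v^+}(\ell-\rho_j)^+=y$. This level is Lipschitz and nondecreasing in $y$ and in $\rho$.

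Node $v$ sends the amount $\beta(\ell_v(\lambda_v)-\rho_j)^+$ of its external inflow to $j\in\E_v^+$. Links entering $\D$ discharge $d_e(\rho_e)$, and every other link sends
\[
f_{e\to j}:=\beta\big(\min\{\rho_e,\,\ell_{\tau_e}(d_e(\rho_e))\}-\rho_j\big)^+\,,\qquad j\in\E_{\tau_e}^+\,.
\]
This flow is nondecreasing in $\rho_k$ for $k\ne j$. The total outflow $\min\{d_e(\rho_e),\beta\sum_j(\rho_e-\rho_j)^+\}$ is nonincreasing in the downstream densities. The boundary conditions of \cite[Def.~1]{CLS} follow by letting the relevant densities tend to infinity. The policy therefore belongs to the stated classes. Its semiflow $\Phi^t$ preserves order and is $l_1$-nonexpansive \cite[Lemma~2]{CLS}.

\emph{A bound on the densities.} Let $\lambda\in\Lambda$, let $\rho$ be a state at which $\dot\rho\ge0$, and put $R:=\max_e\rho_e$. We claim that $R\le(1+\eps)M(\lambda)$.

Suppose not, and put $\gamma:=R/(\beta T)$. Then $R>M(\lambda)+m\gamma$. So there is $y\ge M(\lambda)$ such that no density lies in $(y,y+\gamma]$ and the set $\mathcal H:=\{e:\rho_e>y+\gamma\}$ is nonempty. All demands $d_e(\rho_e)$ and all inflows $\lambda_v$ are at most $R/T=\beta\gamma$. Hence, at a node with an outgoing link outside $\mathcal H$, all levels are at most $y+\gamma$. Such a node sends nothing into $\mathcal H$, and the links of $\mathcal H$ that enter it discharge their full demand. Moreover, no link outside $\mathcal H$ sends flow into $\mathcal H$. With $\U:=\{v\notin\D:\E_v^+\subseteq\mathcal H\}$, it follows that
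\[
\sum_{e\in\mathcal H}\dot\rho_e=\lambda_\U-\sum_{e\in\mathcal H:\,\tau_e\notin\U}d_e(\rho_e)\,.
\]

This is negative if $\U=\emptyset$. Otherwise, let $f\in\F(\lambda)$ attain $M(\lambda)$. Every $e\in\partial_\U^+$ has $\rho_e>h_e(f_e)$, so either $d_e(\rho_e)>f_e$ or $d_e(\rho_e)=f_e=C_e$. Since $\sum_{e\in\partial_\U^+}f_e\ge\lambda_\U$ and $C_\U>\lambda_\U$, the expression is again negative. This contradicts $\dot\rho\ge0$ and proves the claim. In particular, every equilibrium has total density at most $(1+\eps)mM(\lambda)$.

\emph{Convergence.} The solution from $0$ is nondecreasing, hence bounded by the claim. By nonexpansiveness, every solution $\rho(t)$ is bounded. Let $\Omega$ be its $\omega$-limit set, and let $\bar\rho$ be the entrywise maximum over $\Omega$. Since $\Omega$ is invariant, $\Phi^t(\bar\rho)\ge\bar\rho$ for all $t$, so $\Phi^t(\bar\rho)$ increases to an equilibrium. The $l_1$-distance to this equilibrium is constant on $\Omega$, and therefore so is the total density. Nonexpansiveness now shows that the total density of $\Phi^t(\bar\rho)$ cannot increase. Thus $\bar\rho$ is itself an equilibrium.

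Fix a link $e$ and a point of $\Omega$ whose $e$-th entry is $\bar\rho_e$. Along any orbit in $\Omega$, the difference $\xi\ge0$ between $\bar\rho_e$ and the $e$-th entry satisfies $\dot\xi\ge-c\xi$, by cooperativity. So $\xi$ vanishes on the backward orbit of the chosen point, and hence on the whole orbit of any accumulation point of that backward orbit. The solution $\rho(t)$ comes arbitrarily close to this accumulation point, and by nonexpansiveness it then stays close to its orbit. Hence $\rho_e(t)\to\bar\rho_e$. \hfill$\square$

\section{Conclusion}\label{sec:conclusion}

For single-commodity networks with infinite buffers that satisfy Assumption~\ref{ass}, maximal throughput and nearly optimal steady-state delay can be obtained together by memoryless feedback at the junctions, from every regular initial state. Under the information pattern of \cite{CLS}, or under monotonicity, the best worst-case delay ratio is instead of the order of the number of links.

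Several questions remain. We do not know whether a junction policy can give the same guarantee from all initial states, or how fast a nearly optimal one can converge. We have not analyzed the policy in overload, with finite buffers, or with noisy measurements. In view of Remark~\ref{rem:limits}, the trade-off between delay and measurement precision appears to be the most relevant of these questions for applications.

\end{document}
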